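# Polynomial games by one reflection and one separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parrilo proved that a two-person zero-sum game on $[-1,1]\times[-1,1]$ with polynomial payoff is solved exactly by a primal-dual pair of semidefinite programs. We give a short proof of this theorem, for the same programs and every real polynomial payoff on the square. Besides elementary linear algebra and compactness, it uses only the spectral theorem for symmetric matrices and the separation of a point from a closed convex set. No minimax theorem, representation theorem for nonnegative polynomials, or result on the moment problem is assumed. The proof also constructs optimal strategies, whose atoms are eigenvalues of a principal submatrix of an explicit reflection.

## I. INTRODUCTION

A finite zero-sum game is solved by a linear program, whose variables are the probabilities of the actions. When the actions fill an interval and the payoff is a polynomial, the natural variables are the moments of the mixed strategies. Parrilo [9, Theorem 2.8] showed that in these variables the game becomes a semidefinite program (SDP), and that the dual program belongs to the opposing player.

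His proof draws on four classical results: a minimax theorem, the Markov–Lukács description of polynomials nonnegative on an interval, the solution of the truncated Hausdorff moment problem, and a procedure for reconstructing a measure from its moments.

In this paper we replace all four by two short lemmas, both proved in full. The first uses a reflection to turn any vector satisfying the semidefinite moment constraints into an atomic measure. It treats singular and nonsingular matrices alike. The second shows that the SDP is feasible at the lower value of the game, because otherwise a separating hyperplane would give the maximizing player a strategy that guarantees more than the lower value. The minimax theorem for these games and the sum of squares representation then come out as consequences.

The paper is organized as follows. Section II describes the games, reviews earlier work, and proves the theorem. Section III carries out the construction on two examples. Section IV derives two classical corollaries, and Section V concludes.

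## II. POLYNOMIAL GAMES

### A. Problem setup

Write $[t]_k=(1,t,\dots,t^k)^T$, and let $e=(1,0,\dots,0)^T$, with length determined by the context. Player 1 picks $x\in[-1,1]$, Player 2 picks $y\in[-1,1]$, and Player 2 pays Player 1 the amount

$$P(x,y)=\sum_{i=0}^n\sum_{j=0}^m p_{ij}x^iy^j=[x]_n^T\,P\,[y]_m. \tag{1}$$

The letter $P$ also denotes the real matrix $(p_{ij})$. The Hankel matrices in the programs of [9] require even degree bounds, so we take $n$ and $m$ even and positive. This excludes no payoff, since we may append zero coefficients.

A mixed strategy is a Borel probability measure on $[-1,1]$. We use $\sigma$ for Player 1 and $\tau$ for Player 2, and write $P(\sigma,y)$ and $P(x,\tau)$ for the expected payoffs. The *moment vector* of $\tau$ is $\mu=\int[y]_m\,d\tau$, so that $P(x,\tau)=[x]_n^TP\mu$. The lower and upper values are the finite numbers

$$\underline v=\sup_\sigma\min_y P(\sigma,y),\qquad \overline v=\inf_\tau\max_x P(x,\tau). \tag{2}$$

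We have $\underline v\le\overline v$, because $\min_yP(\sigma,y)\le\iint P\,d\sigma\,d\tau\le\max_xP(x,\tau)$. If the two agree, the game *has a value*, and the strategies attaining the extrema in (2) are called *optimal*. Neither equality nor attainment is assumed.

### B. Earlier results and approaches

Dresher, Karlin and Shapley [3] introduced these games and proved that they have a value and finitely supported optimal strategies. Parrilo [9] starts from this result. He expresses Player 2's guarantee as the nonnegativity of a polynomial, and converts it into a semidefinite constraint by the Markov–Lukács theorem. He then dualizes to describe the moment vectors, and refers to the literature for the recovery of the measures. The extension to stochastic games in [13] rests on the same descriptions of polynomials and moments. Laraki and Lasserre [8] treat several variables by a hierarchy of SDPs, and Dimou [2] places the result within a general correspondence between games and conic programs.

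The ingredients of our proof have their own history. The statement of Lemma 2.1 is classical; see [6] and [10, Lecture 3]. So is the plan of proving it by extending a shift on Gram vectors to a symmetric operator; see, e.g., [1], [15]. The closest argument we know is that of Zagorodnyuk [15, Theorem 2.2]. It uses a kernel condition to define the shift, and then invokes Krein's theorem [7] on norm-preserving self-adjoint extensions. A short derivation of Krein's theorem from the theory of positive extensions is given in [12].

We replace both of those steps by writing the extension down as a block of a reflection. The reflection is a block Householder transformation, as studied by Schreiber and Parlett [11]. Enlarging the space to turn a contraction into an isometry is the dilation device of Halmos [5]. Reading nodes and weights from an eigendecomposition is familiar from Golub and Welsch [4]. Finally, Lemma 2.2 adapts the separation approach to the minimax theorem, which goes back to Ville [14]. Our contribution is the proof obtained by combining these devices. None of the results just cited is used in it.

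### C. The semidefinite programs

Let $d\ge1$, and let $L_1$ and $L_2$ consist of the first $d$ and the last $d$ columns of the identity matrix of order $d+1$. For $\mu=(\mu_0,\dots,\mu_{2d})^T$, put

$$\mathcal H(\mu)=(\mu_{i+j})_{i,j=0}^d,\qquad \mathcal L(\mu)=L_1^T\mathcal H(\mu)L_1-L_2^T\mathcal H(\mu)L_2. \tag{3}$$

For symmetric matrices $Z,W$ of orders $d+1$ and $d$, define $\mathcal S(Z,W)\in\mathbb R^{2d+1}$ by the identity

$$\mu^T\mathcal S(Z,W)=\langle Z,\mathcal H(\mu)\rangle+\langle W,\mathcal L(\mu)\rangle\quad\text{for all }\mu, \tag{4}$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. In the notation of [9], $\mathcal S(Z,W)=\mathcal H^*(Z+L_1WL_1^T-L_2WL_2^T)$.

Suppose that $\mu$ is the moment vector of a finite nonnegative measure $\tau$ on $[-1,1]$. Identifying polynomials with their coefficient vectors, we have

$$f^T\mathcal H(\mu)f=\int f(t)^2\,d\tau,\qquad g^T\mathcal L(\mu)g=\int(1-t^2)g(t)^2\,d\tau. \tag{5}$$

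Both matrices are therefore positive semidefinite, and they are positive definite when $\tau$ is Lebesgue measure. Taking a point mass in (4), we get, for $Z,W\succeq0$ and $x\in[-1,1]$,

$$[x]_{2d}^T\,\mathcal S(Z,W)=[x]_d^TZ[x]_d+(1-x^2)\,[x]_{d-1}^TW[x]_{d-1}\ge0. \tag{6}$$

Consider the closed convex set

$$K_{2d}=\{\mu\in\mathbb R^{2d+1}:\ \mu_0=1,\ \mathcal H(\mu)\succeq0,\ \mathcal L(\mu)\succeq0\}.$$

The two programs of [9], with the numbers they carry there, are

$$\min_{\gamma,\mu,Z,W}\gamma\quad\text{s.t.}\quad P\mu+\mathcal S(Z,W)=\gamma e,\quad \mu\in K_m,\quad Z,W\succeq0, \tag{7}$$

$$\min_{\alpha,\nu,A,B}\alpha\quad\text{s.t.}\quad -P^T\nu+\mathcal S(A,B)=\alpha e,\quad \nu\in K_n,\quad A,B\succeq0. \tag{8}$$

### D. Duality

Program (8) is program (7) for the payoff $-P(y,x)$, in which the players have exchanged roles. It is also the Lagrange dual of (7), up to the sign of the objective. Indeed, with multipliers $\nu$, $\alpha$ and $A,B\succeq0$, identity (4) lets us write the Lagrangian of (7) as

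$$\begin{aligned}
&\gamma+\nu^T\big(P\mu+\mathcal S(Z,W)-\gamma e\big)+\alpha(\mu_0-1)-\mu^T\mathcal S(A,B)\\
&\quad=-\alpha+\gamma(1-\nu_0)+\nu^T\mathcal S(Z,W)+\mu^T\big(\alpha e+P^T\nu-\mathcal S(A,B)\big).
\end{aligned}$$

Its infimum over free $\gamma,\mu$ and $Z,W\succeq0$ is $-\alpha$ if the constraints of (8) hold, and $-\infty$ otherwise. This calculation only identifies the dual. The absence of a duality gap will be part of Theorem 2.3.

### E. Recovering strategies by a reflection

Two vectors of equal length are exchanged by the reflection in the line spanned by their sum. The first lemma applies this observation to matrices.

**Lemma 2.1:** Let $\mu\in\mathbb R^{2d+1}$ satisfy $\mathcal H(\mu)\succeq0$ and $\mathcal L(\mu)\succeq0$. Then $\mu$ is the moment vector of a nonnegative measure supported on at most $d+1$ points of $[-1,1]$. In particular, $|\mu_j|\le\mu_0$ for all $j$.

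*Proof:* Factor $\mathcal H(\mu)=V^TV$ and $\mathcal L(\mu)=N^TN$ with $V,N$ square, and let $u_0,\dots,u_d$ be the columns of $V$. Form the $(2d+1)\times d$ matrices

$$X=\begin{bmatrix}VL_1\\0\end{bmatrix},\qquad Y=\begin{bmatrix}VL_2\\N\end{bmatrix}.$$

By (3), $X^TX=Y^TY$, and $X^TY=(\mu_{i+j+1})_{i,j=0}^{d-1}$ is symmetric. Hence

$$(X+Y)^T(X-Y)=0.$$

Let $R=2\Pi-I$, where $\Pi$ is the orthogonal projector onto the column space of $X+Y$. Then $R(X+Y)=X+Y$ and $R(X-Y)=Y-X$. Adding these equations gives $RX=Y$.

Let $T$ be the upper left $(d+1)\times(d+1)$ block of $R$. Like $R$, it is symmetric and satisfies $-I\preceq T\preceq I$. The first $d+1$ rows of $RX=Y$ say that $Tu_i=u_{i+1}$ for $0\le i<d$. Choose an orthonormal eigenbasis $q_0,\dots,q_d$ of $T$, with eigenvalues $t_k\in[-1,1]$. For $0\le i,j\le d$,

$$\mu_{i+j}=u_i^Tu_j=u_0^T\,T^{i+j}u_0=\sum_{k=0}^d(q_k^Tu_0)^2\,t_k^{\,i+j}.$$

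Thus $\mu$ is the moment vector of

$$\sum_{k=0}^d(q_k^Tu_0)^2\,\delta_{t_k}, \tag{9}$$

where $\delta_t$ is the unit mass at $t$. ■

### F. The value of the game

We use the separation theorem in the following form. If $D\subset\mathbb R^k$ is nonempty, closed and convex, and $b\notin D$, then there are $\nu\ne0$ and $\varepsilon>0$ such that $\nu^Tc\ge\nu^Tb+\varepsilon$ for all $c\in D$.

**Lemma 2.2:** For every payoff (1), program (7) has a feasible point with $\gamma=\underline v$.

*Proof:* We must show that $\underline v\,e$ belongs to the nonempty convex set

$$D=\{P\mu+\mathcal S(Z,W):\ \mu\in K_m,\ Z,W\succeq0\}.$$

We first check that $D$ is closed. The set $K_m$ is bounded by Lemma 2.1. Let $\lambda=\int_{-1}^1[x]_n\,dx$. By (4) and (5), there is $\eta>0$ such that every point $c=P\mu+\mathcal S(Z,W)$ as above satisfies

$$\eta\,(\operatorname{tr}Z+\operatorname{tr}W)\le\lambda^T\mathcal S(Z,W)=\lambda^T(c-P\mu).$$

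Along a convergent sequence in $D$, the triples $(\mu,Z,W)$ are therefore bounded. A convergent subsequence of them shows that the limit lies in $D$.

Now suppose that $\underline v\,e\notin D$. By separation and (4), there are $\nu\ne0$ and $\varepsilon>0$ with

$$\nu^TP\mu+\langle Z,\mathcal H(\nu)\rangle+\langle W,\mathcal L(\nu)\rangle\ \ge\ \underline v\,\nu_0+\varepsilon \tag{10}$$

for all $\mu\in K_m$ and $Z,W\succeq0$. Since $Z$ and $W$ can be scaled up independently, $\mathcal H(\nu)\succeq0$ and $\mathcal L(\nu)\succeq0$. By Lemma 2.1, $\nu$ is the moment vector of a nonnegative measure $\sigma$, and $\nu_0>0$ because $\nu\ne0$. Dividing $\nu$ and $\varepsilon$ by $\nu_0$, we may assume that $\sigma$ is a mixed strategy. With $\mu=[y]_m$, $Z=0$ and $W=0$, inequality (10) becomes

$$P(\sigma,y)\ge\underline v+\varepsilon\quad\text{for all }y\in[-1,1].$$

This contradicts the definition of $\underline v$. ■

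We can now prove [9, Theorem 2.8], in a form that makes attainment and the recovery of strategies explicit.

**Theorem 2.3:** Consider the zero-sum game on $[-1,1]\times[-1,1]$ with any real polynomial payoff, written as in (1) with even positive degree bounds $n,m$.

(a) The game has a value $v$. Programs (7) and (8) attain their minima, which are $v$ and $-v$, respectively.

(b) If $\mu$ and $\nu$ come from any optimal solutions of (7) and (8), then formula (9) turns them into optimal strategies for Players 2 and 1. These have at most $m/2+1$ and $n/2+1$ atoms, respectively.

(c) Conversely, the moment vector of every optimal strategy is part of an optimal solution of the corresponding program.

*Proof:* Let $(\gamma,\mu,Z,W)$ be feasible for (7), and let $\tau$ be the measure (9). It is a mixed strategy because $\mu_0=1$. By (6),

$$P(x,\tau)=\gamma-[x]_n^T\mathcal S(Z,W)\le\gamma\quad\text{for all }x\in[-1,1].$$

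Consequently,

$$\underline v\le\overline v\le\max_xP(x,\tau)\le\gamma. \tag{11}$$

By Lemma 2.2, some feasible point has $\gamma=\underline v$. Hence the game has a value $v$, and (7) attains the minimum $v$. At any optimal solution, (11) holds with equality throughout, so $\tau$ is optimal.

For the converse, let $\tau$ be optimal for Player 2, with moment vector $\mu$. The payoff $Q(x,y)=P(x,\tau)$ has coefficient matrix $P\mu e^T$ and lower value $\max_xP(x,\tau)=v$. Since $e^T\mu'=1$ for all $\mu'\in K_m$, Lemma 2.2 applied to $Q$ gives $Z,W\succeq0$ with $P\mu+\mathcal S(Z,W)=ve$. Also $\mu\in K_m$ by (5), so $(v,\mu,Z,W)$ is optimal for (7).

The assertions about (8) and Player 1 follow by applying these conclusions to the payoff $-P(y,x)$, whose value is $-v$. ■

## III. EXAMPLES

For $d=1$ the reflection can be computed by hand. Let $\mu=(1,a,b)^T\in K_2$, so that $a^2\le b\le1$. If $a=-1$, the measure is $\delta_{-1}$. Otherwise, put $s=\sqrt{b-a^2}$ and take

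$$V=\begin{bmatrix}1&a\\0&s\end{bmatrix},\qquad X=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad Y=\begin{bmatrix}a\\s\\\sqrt{1-b}\end{bmatrix}.$$

Since $\|X+Y\|^2=2(1+a)$, we obtain

$$T=\frac1{1+a}\begin{bmatrix}1+a\\s\end{bmatrix}\begin{bmatrix}1+a&s\end{bmatrix}-I.$$

The strategy (9) therefore plays

$$\frac{a+b}{1+a}\quad\text{with probability}\quad\frac{(1+a)^2}{1+2a+b}, \tag{12}$$

and plays $-1$ otherwise.

**Example 3.1:** For the payoff $5xy-2x^2-2xy^2-y$ of [9, Example 3.2], program (7) has a solution with $\gamma=-0.48$ and $\mu=(1,0.56,1)^T$. Formula (12) gives $\tau=0.78\,\delta_1+0.22\,\delta_{-1}$, as found there. Optimality is confirmed by the identities

$$P(x,\tau)=-0.48-2(x-0.2)^2,\qquad P(0.2,y)=-0.48+0.4\,(1-y^2).$$

**Example 3.2:** Let $P(x,y)=xy+(3x^2-1)(3y^2-1)$. Either player can make the expected payoff zero by playing uniformly, so $v=0$. If $\tau$ is optimal, then $P(x,\tau)$ is nonpositive and has integral zero over $[-1,1]$. It therefore vanishes identically, which forces $\mu=(1,0,1/3)^T$. The same holds for Player 1.

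Here one cannot locate Player 1's atoms from the zeros of $v-P(x,\tau)$, since every point is a zero. Formula (12) applies without change, and gives each player the optimal strategy $\tfrac34\delta_{1/3}+\tfrac14\delta_{-1}$.

## IV. FURTHER CONSEQUENCES

Two more of the classical results quoted in [9] follow quickly. Neither was used above.

### A. Nonnegative polynomials

The sum of squares form of the Markov–Lukács theorem is the one-player case of Lemma 2.2.

**Corollary 4.1:** Let $d\ge1$, and let $p$ be a real polynomial of degree at most $2d$ that is nonnegative on $[-1,1]$. Then $p=z+(1-x^2)w$, where $z$ and $w$ are sums of squares of degrees at most $2d$ and $2d-2$.

*Proof:* The payoff $-p(x)$ has lower value $-c$, where $c=\min_{[-1,1]}p\ge0$. Lemma 2.2 gives $p=ce+\mathcal S(Z,W)$ with $Z,W\succeq0$. Now factor $Z$ and $W$ in (6). ■

### B. The number of atoms

The support bound of [3], stated in [9, Theorem 2.2], is obtained by adjusting the weights in (9).

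**Corollary 4.2:** If the payoff (1) has degree at most $n_0$ in $x$ and at most $m_0$ in $y$, of any parity, then each player has an optimal strategy supported on at most $\min(n_0,m_0)+1$ points.

*Proof:* By symmetry it suffices to consider Player 2. Write $P(x,y)=\sum_{i=0}^{n_0}p_i(y)x^i$, and take an optimal $\tau=\sum_kw_k\delta_{t_k}$ from Theorem 2.3. Minimize $\sum_kw_k'p_0(t_k)$ over the nonempty polytope

$$w'\ge0,\qquad\sum_kw'_k=1,\qquad\sum_k(w'_k-w_k)\,p_i(t_k)=0\quad(1\le i\le n_0).$$

Any minimizer defines a strategy $\tau'$ with $P(x,\tau')\le P(x,\tau)$ for all $x$, so $\tau'$ is optimal. The matrix of the equality constraints has $n_0+1$ rows, each listing the values of a polynomial of degree at most $m_0$. Its rank is thus at most $\min(n_0,m_0)+1$, and a minimizing vertex has at most that many nonzero coordinates. ■

## V. CONCLUSIONS

We have derived the semidefinite solution of polynomial games on the square from one reflection and one separating hyperplane. The proof is short because Lemma 2.1 serves both players: it turns a feasible point into a strategy for one, and a separating hyperplane into a strategy for the other. Separating at the lower value then gives the existence of the value, the exactness of the SDP and the attainment of its minimum in a single step.

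The argument relies on each action being one real number, so that only one matrix has to be diagonalized. It does not address the approximation schemes for multivariate semialgebraic games outlined in [9, Section IV-B] and developed in [8].

## REFERENCES

[1] V. Adamyan and I. M. Tkachenko. Canonical solutions of the local moment problem. arXiv:1311.0501, 2013.

[2] N. Dimou. On the equivalence of zero-sum games and conic programs. arXiv:2302.03066, 2023.

[3] M. Dresher, S. Karlin, and L. S. Shapley. Polynomial games. In *Contributions to the Theory of Games*, Annals of Mathematics Studies 24, pages 161–180. Princeton University Press, 1950.

[4] G. H. Golub and J. H. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 23:221–230, 1969.

[5] P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 2:125–134, 1950.

[6] S. Karlin and L. S. Shapley. *Geometry of Moment Spaces*. Memoirs of the American Mathematical Society 12, 1953.

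[7] M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. *Mat. Sbornik*, 20(62):431–495, 1947.

[8] R. Laraki and J. B. Lasserre. Semidefinite programming for min-max problems and games. *Math. Program.*, 131:305–332, 2012. arXiv:0810.3150.

[9] P. A. Parrilo. Polynomial games and sum of squares optimization. In *Proc. 45th IEEE Conference on Decision and Control*, pages 2855–2860, 2006.

[10] K. Schmüdgen. Ten lectures on the moment problem. arXiv:2008.12698, 2020.

[11] R. Schreiber and B. Parlett. Block reflectors: theory and computation. *SIAM J. Numer. Anal.*, 25:189–205, 1988.

[12] Z. Sebestyén and Zs. Tarcsay. Extensions of positive symmetric operators and Krein's uniqueness criteria. arXiv:2209.00318, 2022.

[13] P. Shah and P. A. Parrilo. Polynomial stochastic games via sum of squares optimization. arXiv:0806.2469, 2008.

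[14] J. Ville. Sur la théorie générale des jeux où intervient l'habileté des joueurs. In É. Borel, *Traité du calcul des probabilités et de ses applications*, vol. IV, fasc. 2, pages 105–113. Gauthier-Villars, 1938.

[15] S. M. Zagorodnyuk. Truncated matricial moment problems on a finite interval: the operator approach. arXiv:0910.3882, 2009.
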